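\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\err}{\operatorname{err}^\star}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\piout}{\pi_{\mathrm{out}}}

\title{From Sparse Semi-Bandits to Every Feedback Model:\\
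Near-Optimal Agnostic PAC Learning with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic PAC learning of a policy class from partial feedback. The feedback may be bandit, semi-bandit, full-bandit or given by any other finite channel, and the rewards may obey any constraint, such as sparsity. We show that a single algorithm, which accesses the class only through a cost-sensitive ERM oracle, is nearly minimax optimal among proper learners in \emph{every} such model. Suppose that $n$ examples allow computationally unbounded proper learners to reach expected excess error $\eps$ on all classes of size $N$. Then $O(n\log^2(n\log|\cE|))$ examples allow our algorithm to reach error $O(\eps)$. Here $\cE$ is the set of available queries, and $N$ is at least polynomial in $n\log|\cE|$. We also determine the optimal error, including its dependence on $\log N$, in terms of a one-round modulus of the model.

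This algorithm sees the contexts of its sample in advance. When contexts arrive one at a time, a second ERM-based algorithm attains a two-sided version of the same bound. As applications we obtain a $\mathrm{poly}(s,m)/\eps^2$ leading term for $s$-sparse lists of size $m$ under full-bandit feedback, and a bound for hierarchical classification that does not depend on the number of labels.
\end{abstract}

\section{Introduction}

In policy learning with partial feedback, a learner sees a context, makes a query, and receives a signal about an unobserved outcome. Its goal is to find a policy that is almost as good as the best one in a class $\Pi$. Since $\Pi$ is typically huge, one asks for algorithms that access it only through an empirical risk minimization (ERM) oracle. For contextual bandits with arbitrary bounded rewards, this restriction costs essentially nothing statistically \citep{dudik,agarwal}.

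The picture is less clear once the rewards or the feedback have structure. \citet{ek} study contextual combinatorial semi-bandits with $K$ arms, lists of size $m$ and $s$-sparse rewards. Extending \citet{fast}, they give an ERM-based algorithm that uses $\widetilde O((K^9/m^8+sm/\eps^2)\log|\Pi|)$ examples. They ask about the additive term, about full-bandit feedback, and about infinite classes. \citet{tight} later obtained the optimal rate $\widetilde\Theta((s/\eps^2+K/\eps)\log|\Pi|)$ for $m=1$, along with improved bounds for lists. Their algorithms, however, maintain multiplicative weights over all of $\Pi$.

These results reflect a general divide. Algorithms based on ERM are designed for one feedback model at a time, around a suitable estimator and potential. General-purpose methods such as exploration by optimization \citep{ls,lg,frss} exploit whatever structure is present, but they run exponential weights over $\Pi$. An optimization oracle cannot simulate exponential weights in general \citep{hk}. This leads to the following question: \emph{is there a feedback model in which an ERM oracle does not suffice for statistically optimal PAC learning?}

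The obvious reduction explores uniformly and calls the oracle once. It can lose a factor polynomial in the number of actions, which is exactly the factor that the works above set out to remove. We show that for proper learners that can see their sample's contexts in advance, the answer is no, up to logarithmic factors. These factors depend on the size of the model only doubly logarithmically.

\subsection{Summary of Contributions}

We associate with each feedback model a function $\omega(\kappa)$. It is the largest advantage that an action can gain by being correlated with the outcome, if no single query detects the correlation beyond squared Hellinger distance $\kappa$.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is an ERM-based algorithm for an arbitrary feedback model. From a pool of $2n$ examples it returns a policy in $\Pi$ with expected excess error
\[
O\big(\omega(\kappa)+\sqrt\kappa\big),\qquad \kappa=\frac{\log|\Pi|\cdot\log(22n)}{n}.
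\]
The constant is universal. The result extends to classes of finite Natarajan dimension.
\item We prove a lower bound for all proper learners that matches this in every feedback model, up to a factor $O(\log^2(n\log|\cE|))$ in the sample size (Theorem~\ref{thm:lower} and Corollary~\ref{cor:opt}).
\item For contexts that arrive one at a time, as in \citet{ek}, we give an ERM-based algorithm whose error is governed by a two-sided version of $\omega$ (Theorem~\ref{thm:stream}). It is optimal up to polylogarithmic factors whenever the model is symmetric between gains and losses.
\item Designing an ERM-based learner thus reduces to a one-round calculation. We carry it out for sparse semi-bandits with arbitrary action families, for sparse full-bandit feedback, and for hierarchical feedback (Proposition~\ref{prop:examples}).
\end{itemize}

The main new ingredient is a perturbed-leader method with a second-order regret bound. Exponential weights measures the variance of the gains under its own action distribution. Our method measures it under a larger weight vector, which can be estimated with the oracle and has \emph{constant} expected mass however many actions there are. Exploration is free in the PAC setting, so the learner can tailor its queries to this larger vector and lose only a constant factor.

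\subsection{Additional Related Work}

\paragraph{General interactive decision making.}
The function $\omega$ is a relative of the information ratio \citep{rvr} and of the decision-estimation coefficient \citep{fkqr}. Lemma~\ref{lem:exo} is a variant of the minimax argument behind exploration by optimization \citep{lg,frss}. Without the oracle restriction, upper bounds like ours follow from those techniques. The general upper and lower bounds in that literature differ by a factor that can be as large as $\log|\Pi|$ \citep{frss,chen}. Theorem~\ref{thm:lower} shows that this factor is necessary for worst-case classes. Its construction hides one good policy among random ones, as \citet{ito} does for bandits with expert advice. \citet{bqjz} give efficient algorithms for contextual partial monitoring based on function approximation.

\paragraph{Oracle-efficient online learning.}
We build on following the perturbed leader \citep{kv}, its analysis by smoothed potentials \citep{alst}, and random playout on future contexts \citep{bistro}. A Poisson number of fictitious examples is used by \citet{hhsy}. Closest to our method are \citet{bh}, who use it to obtain near-optimal regret for $K$-armed bandits with samplable contexts, and \citet{buzaglo}, who use Gaussian perturbations for classification with i.i.d.\ inputs. Perturbations with inverse-square tails appear in the bandit algorithm of \citet{hit}. We control ours by the threshold argument from the prophet inequality \citep{sc}.

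\paragraph{List learning.}
Our streaming algorithm repeatedly shrinks a list of candidate actions. This idea is used in multiclass learning by \citet{cohen} and in realizable bandit classification by \citet{hmms}.

\section{Problem Setup}

A \emph{feedback model} consists of finite sets of actions $\cA$ (with $|\cA|\ge2$), queries $\cE$, outcomes $\cZ$ and observations $\cO$. It also specifies a reward $r:\cA\times\cZ\to[0,1]$ and a distribution $P(\cdot\mid e,z)$ over $\cO$ for each $e\in\cE$ and $z\in\cZ$. The model is known to the learner. For example, in sparse semi-bandits $\cE=\cA$ is the family of lists and $\cZ$ is a set of sparse reward vectors. Logarithms are natural, and $g^2$ denotes the coordinatewise square of a vector $g$.

\paragraph{PAC setting.}
Examples $(x_i,z_i)$ are drawn i.i.d.\ from an unknown distribution $\cD$ over $\cX\times\cZ$. In round $t$ the learner chooses a query $e_t$ and observes $o_t\sim P(\cdot\mid e_t,z_t)$. In the \emph{pool protocol}, all the contexts are revealed before the first round. In the \emph{streaming protocol}, $x_t$ is revealed in round $t$. In both, every context counts toward the sample size and every example is queried at most once.

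Given $\Pi\subseteq\cA^\cX$, let $r_\cD(\pi)=\E[r(\pi(x),z)]$. As in \citet{ek}, the learner is proper: it must output some $\piout\in\Pi$. Its \emph{error} is $\sup_{\pi\in\Pi}r_\cD(\pi)-\E[r_\cD(\piout)]$. The minimax error is
\[
\err(n,N)=\sup_{\cX,\ |\Pi|\le N}\ \inf_{\text{learner}}\ \sup_{\cD}\ \text{error},
\]
where the infimum ranges over computationally unbounded proper learners with a pool of $n$ examples.

\paragraph{ERM oracle.}
Given pairs $(x_i,c_i)\in\cX\times\R^\cA$, the oracle returns a policy that maximizes $\sum_ic_i(\pi(x_i))$. This is the cost-sensitive oracle of \citet{dudik}. For lists of size $m=1$ it is the oracle of \citet{ek}. For $m>1$ it is stronger, since scores need not be additive over a list. We always shuffle the input, so the law of the answer does not depend on the order of the pairs. An algorithm is \emph{oracle-efficient} if its running time and number of oracle calls are polynomial in $n,|\cA|,|\cE|,|\cZ|$ and $|\cO|$.

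\paragraph{The modulus of a feedback model.}
Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Given a distribution $\nu$ over $\cA\times\cZ$, draw $(u,z)\sim\nu$, an independent copy $u'$ of $u$, and $o_e\sim P(\cdot\mid e,z)$. Define
\[
\adv(\nu)=\E[r(u,z)-r(u',z)],\qquad
\iota(\nu)=\max_{e\in\cE}H^2\big(\mathrm{law}(u,o_e),\mathrm{law}(u',o_e)\big),
\]
and
\[
\omega(\kappa)=\max_{\nu:\,\iota(\nu)\le\kappa}\adv(\nu),\qquad
\bar\omega(\kappa)=\max_{\nu:\,\iota(\nu)\le\kappa}|\adv(\nu)|.
\]
Neither function involves contexts or policies. For $c\ge1$, mix $\nu$ with the product of its marginals, giving $\nu$ weight $1/c$. This divides $\adv$ by $c$ and, by convexity, divides $\iota$ by at least $c$. Hence
\begin{equation}\label{eq:scale}
\omega(c\kappa)\le c\,\omega(\kappa)\qquad\text{for all }c\ge1.
\end{equation}

\section{Main Result: Agnostic PAC Setting}\label{sec:main}

Fix $n$, and fix $L\ge1$ such that $\Pi$ has at most $\exp(L)$ distinct restrictions to any $2n$ contexts. For a finite class we may take $L=\max\{1,\log|\Pi|\}$. For a class of Natarajan dimension $d\ge1$, Natarajan's lemma gives $L=O(d\log(n|\cA|))$. Set
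\begin{equation}\label{eq:kappa}
\kappa=\frac{L\log(22n)}{n}.
\end{equation}
We assume $\kappa\le\frac12$, since otherwise our upper bounds are trivial.

\begin{theorem}\label{thm:main}
Fix any feedback model and any $\eps\ge\omega(\kappa)+\sqrt\kappa$. Algorithm~\ref{alg:main} uses a pool of $2n$ examples and, for every $\cD$, returns $\piout\in\Pi$ with
\[
\sup_{\pi\in\Pi}r_\cD(\pi)-\E[r_\cD(\piout)]\le500\,\eps .
\]
The algorithm is oracle-efficient and makes $O(n|\cA|^2/\kappa^4)$ oracle calls.
\end{theorem}

\begin{algorithm}[ht]
\caption{Perturbed leader with optimized exploration}\label{alg:main}
\begin{algorithmic}
\STATE Parameters: $n,\kappa,\eps$, and $T=\lceil289|\cA|/\kappa^4\rceil$.
\STATE Receive the contexts $x_1,\dots,x_{2n}$.
\FOR{$t=1,\dots,n$}
\STATE Call $\textsc{Draw}(t)$ once, and let $\pi_t$ be the returned policy.
\STATE Call $\textsc{Draw}(t)$ another $T$ times, and let $\hat w_t$ be the average of the returned weights.
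\STATE Compute $(p,g)$ from Lemma~\ref{lem:exo} for the distribution $q=\hat w_t/\|\hat w_t\|_1$.
\STATE Query $e_t\sim p$, observe $o_t$, and set $g_t=g(e_t,o_t)$.
\ENDFOR
\STATE Return $\piout=\pi_t$ for a uniformly random $t\in[n]$.
\medskip
\STATE \textbf{Procedure} $\textsc{Draw}(t)$:
\STATE \quad For $i=t,\dots,2n$, let $\zeta_i$ be the sum of a $\mathrm{Poisson}(1)$ number of fresh noise vectors (see \eqref{eq:noise}).
\STATE \quad Use the oracle to maximize $F(\pi)=\sum_{i<t}g_i(\pi(x_i))+\sum_{i\ge t}\zeta_i(\pi(x_i))$, obtaining $\hat\pi$.
\STATE \quad Let $M(u)=\max\{F(\pi):\pi(x_t)=u\}$ for $u\in\cA$, and let $v=\hat\pi(x_t)$.
\STATE \quad Return $\hat\pi$ and the weights $w$ that \eqref{eq:w} assigns to $(M,v)$.
\end{algorithmic}
\end{algorithm}

The guarantee can be boosted to excess error $O(\eps)$ with probability $1-\delta$, at a cost of a $\mathrm{polylog}(1/\delta)$ factor in the sample size. By Markov's inequality, $O(\log(1/\delta))$ independent runs produce at least one good candidate. Compare each pair of candidates by a majority vote over $O(\log(1/\delta))$ runs on the corresponding two-policy class. With high probability this decides correctly all pairs whose values differ by more than $2000\eps$. A candidate with the most wins beats every other one either directly or through one intermediary, so it is $O(\eps)$-optimal.

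\subsection{Analysis}

The analysis has three steps. The lemmas are proved in Appendix~\ref{app:main}.

\paragraph{Optimistic estimation.}
For any distribution over actions, there is an estimator that never underestimates a reward, up to a common shift, and whose bias and variance are small on average. Put $\lambda=16\eps/\kappa$.

\begin{lemma}\label{lem:exo}
For every $q\in\Delta(\cA)$ one can compute in polynomial time $p\in\Delta(\cE)$ and $g:\cE\times\cO\to[-\frac12,\frac12]^\cA$ with the following property. Let $\E_z$ denote expectation over $e\sim p$ and $o\sim P(\cdot\mid e,z)$, and write $g(u)$ for coordinate $u$ of $g(e,o)$. There are functions $c(z)\in\R$ and $b(u,z)\ge0$ such that for all $u$ and $z$,
\[
\E_z[g(u)]=r(u,z)/\lambda+c(z)+b(u,z).
\]
Moreover, $V(u,z)=b(u,z)+\E_z[g(u)^2]$ satisfies $V\le2$ and $\ip{q}{V(\cdot,z)}\le\kappa$.
\end{lemma}

\paragraph{Stability of the leader.}
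Let $\xi$ be the symmetric random variable on $[-4,4]$ with
\begin{equation}\label{eq:noise}
\PP(\xi>y)=\min\{1/2,\ \kappa/y^2\}\qquad(0<y<4),
\end{equation}
and let $\psi(y)=\E(\xi-y)_+$. A \emph{noise vector} $\boldsymbol\xi\in\R^\cA$ has independent coordinates distributed as $\xi$.

Let $M\in(\R\cup\{-\infty\})^\cA$ have a finite maximum, attained at $v$, and put $d_u=M(v)-M(u)$. Define $\tau\in[0,4]$ and $w\in\R_+^\cA$ by
\begin{equation}\label{eq:w}
\tau=\sum_{u\ne v}\psi(d_u+\tau),\qquad
w(u)=\frac{2\psi(d_u+\tau)}{\kappa}\quad(u\ne v),\qquad
w(v)=1+\frac{2\tau}{\kappa}.
\end{equation}
The first equation has a unique solution, because $\psi$ is continuous, nonincreasing and zero on $[4,\infty]$. Note that $\|w\|_1=1+4\tau/\kappa$.

In \textsc{Draw}, one extra oracle call per action suffices to compute $w$. Add a bonus of $4$ to action $u$ at $x_t$. If the returned policy plays $u$ at $x_t$, it reveals $M(u)$. Otherwise $d_u\ge4$, and $u$ contributes nothing to \eqref{eq:w}.

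\begin{lemma}\label{lem:stab}
For every $g\in[-\frac12,\frac12]^\cA$,
\[
\max(M+g)\le\max M+g(v)+\ip{w}{g^2}+2\tau.
\]
Furthermore, $\tau\le\E[\max(M+\boldsymbol\xi)]-\max M$.
\end{lemma}

Thus the instability of the leader under an arbitrary gain vector is controlled by the effect of one more noise vector.

\paragraph{A second-order regret bound.}
All the noise vectors together raise the maximum by only $O(n\kappa)$. The current context is exchangeable with the rest of the pool, so one more noise vector there has effect $O(\kappa)$. This gives the next lemma, which we state in a form that also serves the streaming protocol.

\begin{lemma}\label{lem:ftpl}
Let $\rho_1,\dots,\rho_{2n}$ be i.i.d.\ records, where $\rho_i$ includes the context $x_i$. For $t\le n$, compute $\pi_t$ and $\hat w_t$ as in Algorithm~\ref{alg:main}. Let $g_t\in[-\frac12,\frac12]^\cA$ be any function of $\hat w_t$, $\rho_t$ and fresh randomness. Let $q_t$ be the law of $v$ and $w_t$ the mean of $w$, over the internal randomness of $\textsc{Draw}(t)$. Then $q_t\le w_t$ coordinatewise, and:
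\begin{enumerate}
\item[(i)] $\E\sum_{t=1}^n\big[g_t(\pi(x_t))-\ip{q_t}{g_t}-\ip{w_t}{g_t^2}\big]\le12n\kappa$ for every $\pi\in\Pi$;
\item[(ii)] $\E\|\hat w_t\|_1\le17$ and $\E\|\hat w_t-w_t\|_1\le\kappa$;
\item[(iii)] the joint law of $(\pi_t,\rho_i)$ is the same for all $i\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:ftpl} with $\rho_i=(x_i,z_i)$. Let $\E_t$ condition on all the examples and on everything that precedes the draw of $e_t$. Let $V_t=V(\cdot,z_t)$, where $V$ is given by Lemma~\ref{lem:exo} in round $t$. Since $b\ge0$ and $q_t\le w_t$, every action $u$ satisfies
\[
\E_t\big[g_t(u)-\ip{q_t}{g_t}-\ip{w_t}{g_t^2}\big]
\ge\frac{r(u,z_t)-\ip{q_t}{r(\cdot,z_t)}}{\lambda}-\ip{w_t}{V_t}.
\]
We have $\ip{w_t}{V_t}\le\kappa\|\hat w_t\|_1+2\|\hat w_t-w_t\|_1$, which has expectation at most $19\kappa$ by (ii). Also, $\E\ip{q_t}{r(\cdot,z_t)}=\E[r(\pi_t(x_t),z_t)]$. Taking $u=\pi(x_t)$ and using (i), we obtain for every $\pi\in\Pi$
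\[
r_\cD(\pi)-\frac1n\sum_{t=1}^n\E[r(\pi_t(x_t),z_t)]\le31\lambda\kappa=496\eps.
\]
By (iii), followed by symmetrization and Massart's finite class lemma,
\[
\E[r(\pi_t(x_t),z_t)]
=\E\Big[\frac1{2n-t+1}\sum_{i=t}^{2n}r(\pi_t(x_i),z_i)\Big]
\le\E[r_\cD(\pi_t)]+2\sqrt{2L/n}.
\]
The last term is at most $2\sqrt\kappa\le2\eps$, which proves the error bound. The algorithm makes $n(T+1)(|\cA|+1)$ oracle calls.
\end{proof}

\subsection{Lower Bound}

Call a model \emph{normalized} if $r(a_+,z_0)-r(a_-,z_0)=1$ for some actions $a_+,a_-$ and some outcome $z_0$. This only fixes the unit of reward. Any model in which the choice of action matters becomes normalized after subtracting $\min_ar(a,z)$ and rescaling.

\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following holds for every normalized feedback model. Let $k=\lceil3n\log(3|\cE|)\rceil$ and suppose that $C\log k\le\log N\le n$. Then
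\[
\err(n,N)\ge\max\left\{\frac13\,\omega\Big(\frac{\log N}{Cn\log k}\Big),\ \frac18\sqrt{\frac{\log N}{n}}\right\}.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:lower}, lets $N$ policies play random actions and couples the outcome to one of them through a maximizer $\nu$ of $\omega$. A proper learner must identify that policy, which takes about $\log N$ nats of information.

\begin{corollary}\label{cor:opt}
Under the assumptions of Theorem~\ref{thm:lower}, Algorithm~\ref{alg:main} with $O(n\log^2k)$ examples has error $O(\err(n,N))$ on every class of size at most $N$. Moreover, $\err(n,N)$ is within a factor $O(\log k)$ of
\[
\omega\Big(\frac{\log N}{n}\Big)+\sqrt{\frac{\log N}{n}}.
\]
All the constants are universal.
\end{corollary}

\begin{proof}
For a suitable $n'=O(n\log^2k)$, the value $\kappa'$ given by \eqref{eq:kappa} is at most $\log N/(Cn\log k)$. Apply Theorem~\ref{thm:main} with $n'$ and $\eps=\omega(\kappa')+\sqrt{\kappa'}$, and compare with Theorem~\ref{thm:lower}. The second claim follows from the two theorems and \eqref{eq:scale}.
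\end{proof}

\subsection{The Streaming Protocol}

Access to the contexts in advance can be dispensed with if $\omega$ is replaced by $\bar\omega$.

\begin{theorem}\label{thm:stream}
Let $\Pi$ be finite, let $L=\max\{1,\log|\Pi|\}$, and let $J=\lceil\log_2|\cA|\rceil$. For every feedback model and every $\eps\ge\bar\omega(\kappa)+\sqrt\kappa$, there is an oracle-efficient proper learner in the streaming protocol that uses $3nJ$ examples and has error $O(J\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:stream}. Suppose that each outcome $z$ has a mirror image $z'$ with $r(\cdot,z')=1-r(\cdot,z)$, whose feedback is that of $z$ up to a fixed relabeling of the observations of each query. Then $\bar\omega=\omega$. In such models, Theorem~\ref{thm:stream} matches Theorem~\ref{thm:lower} up to factors polynomial in $\log|\cA|$ and $\log k$.

\subsection{Applications}

In (a)--(c) below, actions are subsets of $[K]$ and $\cE=\cA$. Outcomes form a finite set of vectors $z\in[0,1]^K$ with $\|z\|_1\le s$, where $s\ge1$. We write $s_0=\min\{s,m\}$ and measure the error in the original units of reward.

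\begin{proposition}\label{prop:examples}
Algorithm~\ref{alg:main} reaches error $\eps$ with the following sample sizes.
\begin{enumerate}
\item[(a)] \emph{Semi-bandits with side observations.} Let $\cA$ be any family of sets of size at most $m$, with reward $\ip{a}{z}$. Querying $a$ reveals $z$ on a set $\Gamma(a)\supseteq a$. If some distribution over queries reveals each coordinate with probability at least $1/\gamma$, then $\widetilde O((ss_0/\eps^2+s_0\gamma/\eps)L)$ examples suffice.
\item[(b)] \emph{Sparse losses.} If the reward in (a) is $-\ip{a}{z}$, then $\widetilde O(ss_0L/\eps^2)$ examples suffice.
\item[(c)] \emph{Full-bandit feedback.} Let $\cA$ consist of all sets of size $m\le K/2$, and let a query reveal only its reward $\ip{a}{z}$. Then $\widetilde O((ss_0m^2/\eps^2+s_0K/\eps)L)$ examples suffice.
\item[(d)] \emph{Hierarchical feedback.} Let $\cA=\cE=\cZ$ be the leaves of any rooted binary tree, with reward $\ind{a=z}$. Querying $a$ reveals the lowest common ancestor of $a$ and $z$. Then $O((L/\eps^2)\log(2L/\eps))$ examples suffice, regardless of the size and depth of the tree.
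\end{enumerate}
For finite classes, (a), (c) and (d) also hold in the streaming protocol, with an additional factor $\widetilde O(\log^3|\cA|)$.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. For the family of all lists of size $m$ we have $\gamma=K/m$, so (a) gives the rate of \citet{tight} without enumerating $\Pi$. Part (c) gives the $\mathrm{poly}(s,m)/\eps^2$ leading term that \citet{ek} asked about. We have not optimized the powers of $s$ and $m$. By Corollary~\ref{cor:opt}, Algorithm~\ref{alg:main} attains the optimal ones, whatever they are.

\section{Conclusion and Open Problems}

We have shown that for proper agnostic learning from a pool, an ERM oracle costs at most logarithmic factors in the sample size, in every finite feedback model. Three questions remain.

\paragraph{Streaming with the one-sided modulus.}
The function $\bar\omega$ can be much larger than $\omega$, for instance under sparse losses. We do not know whether the bound of Theorem~\ref{thm:main} can always be attained oracle-efficiently in the streaming protocol.

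\paragraph{Succinct models.}
Our running time is polynomial in the explicit size of the model, which is exponential in $m$ for lists. It would be interesting to know when an additive oracle and $\mathrm{poly}(K)$ time suffice.

\paragraph{Improper learning and regret.}
An improper learner can sometimes beat $\omega$, by playing a safe action that no policy uses. In regret minimization, exploring according to $\hat w_t$ is no longer free. Our analysis does not settle whether ERM is optimal, up to model-independent factors, for either objective.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exo}]
For a candidate pair $(p,g)$, define
\[
b(u,z)=\frac\kappa8+\E_z\big[g(u)-\ip{q}{g+g^2}\big]-\frac{r(u,z)-\ip{q}{r(\cdot,z)}}{\lambda}.
\]
The identity in the lemma then holds for a suitable $c(z)$. We also have $\ip{q}{V(\cdot,z)}=\kappa/8$ and $V\le\kappa/8+1+1/\lambda+1/4\le2$. It remains to find $(p,g)$ with $b\ge0$.

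Use the variables $p$ and $\tilde g(e,o)=p(e)g(e,o)$. They range over the compact convex set on which $p\in\Delta(\cE)$ and $\|\tilde g(e,o)\|_\infty\le p(e)/2$. Each $b(u,z)$ is continuous and concave there, because $\tilde g^2/p$ is convex (with $0/0=0$). We claim that
\[
\max_{p,g}\min_{u,z}b(u,z)\ge\kappa/16.
\]
Given the claim, solving this convex program to accuracy $\kappa/16$ yields $b\ge0$. By the minimax theorem, it suffices to fix $\nu\in\Delta(\cA\times\cZ)$ and find $(p,g)$ with $\E_\nu b\ge\kappa/16$.

Let $\nu_\cA$ be the law of $u$ under $\nu$, let $P_e$ be the law of $(u,o_e)$, and let $Q_e=q\otimes\mathrm{law}(o_e)$. Put $\eta=\max_eH^2(P_e,Q_e)$. By data processing, $H^2(\nu_\cA,q)\le\eta$. The triangle inequality for $H$ then gives $\iota(\nu)\le4\eta$. Also, the total variation distance between $\nu_\cA$ and $q$ is at most $\sqrt\eta$. Using \eqref{eq:scale},
\[
\E_\nu\big[r(u,z)-\ip{q}{r(\cdot,z)}\big]\le\adv(\nu)+\sqrt\eta
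\le\big(\omega(\kappa)+\sqrt\kappa\big)\Big(1+\frac{4\eta}\kappa\Big)
\le\lambda\Big(\frac\kappa{16}+\frac\eta4\Big).
\]
Let $p$ be the point mass on a query $e$ that attains $\eta$. As a function of $(u,o)$, take $g=\frac{P_e-Q_e}{2(P_e+Q_e)}$. Then
\[
\E_\nu\E_z\big[g(u)-\ip{q}{g+g^2}\big]=\sum_{u,o}\big[(P_e-Q_e)g-Q_eg^2\big]
\ge\frac14\sum_{u,o}\frac{(P_e-Q_e)^2}{P_e+Q_e}\ge\frac\eta4.
\]
The last two displays give $\E_\nu b\ge\kappa/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We first show that
\begin{equation}\label{eq:hinge}
(a-y)_+\le(1+a^2/\kappa)\,\psi(y)\qquad\text{for }|a|\le1,\ y\ge0.
\end{equation}
For $y\ge1$ the left side is zero. For $\sqrt{2\kappa}\le y\le1$ we have $\psi(y)=\kappa(1/y-1/4)\ge3\kappa/(4y)$, while $(a-y)_+\le a^2/(4y)$. For $y<\sqrt{2\kappa}$ we have $\psi(y)\ge\psi(\sqrt{2\kappa})\ge\sqrt\kappa/2$, while $|a|\le(1+a^2/\kappa)\sqrt\kappa/2$. This proves \eqref{eq:hinge}.

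By \eqref{eq:hinge} and \eqref{eq:w},
\begin{align*}
\max(M+g)-M(v)-g(v)
&\le\tau+\sum_{u\ne v}\big(g(u)-g(v)-d_u-\tau\big)_+\\
&\le\tau+\sum_{u\ne v}\Big(1+\frac{2g(u)^2+2g(v)^2}{\kappa}\Big)\psi(d_u+\tau)
\le2\tau+\ip{w}{g^2}.
\end{align*}

For the second claim, let $Y_u=\boldsymbol\xi(u)-d_u$ for $u\ne v$. By Jensen's inequality in the coordinate $\boldsymbol\xi(v)$,
\[
\E\max(M+\boldsymbol\xi)-\max M\ge\E\max_{u\ne v}(Y_u)_+.
\]
Pointwise, we have
\[
\max_{u\ne v}(Y_u)_+\ge\tau\,\ind{\text{some }Y_u>\tau}+\sum_{u\ne v}(Y_u-\tau)_+\,\ind{Y_{u'}\le\tau\text{ for all }u'\ne u,v}.
\]
Let $\alpha=\PP(\text{all }Y_u\le\tau)$. By independence, the right side has expectation at least $\tau(1-\alpha)+\alpha\sum_{u\ne v}\psi(d_u+\tau)=\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ftpl}]
The inequality $q_t\le w_t$ holds because $w(v)\ge1$.

\emph{Exchangeability.} In a round $t'<t$, the law of a draw depends on the records $\rho_t,\dots,\rho_{2n}$ only through the multiset of their contexts. By induction, the same is true of the conditional law of $(g_1,\dots,g_{t-1})$ given the records. Hence $\rho_t,\dots,\rho_{2n}$ are exchangeable conditionally on $(\rho_i,g_i)_{i<t}$. The conditional law of $\pi_t$ is also symmetric in these records. This proves (iii).

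\emph{Total noise.} Let $\ell=\log(22n)$. Since $\kappa\ge1/n$, integrating \eqref{eq:noise} gives
\[
\E\xi^2=2\kappa\big(1+\log(8/\kappa)\big)\le2\kappa\ell.
\]
Fix the contexts and a policy $\pi$. Then $\sum_{i\ge t}\zeta_i(\pi(x_i))$ is compound Poisson with rate at most $2n$. For $0<\theta\le\frac14$, its log-moment generating function is at most $2n\theta^2\E\xi^2\le4n\theta^2\kappa\ell$. Taking $\theta=1/(2\ell)$ gives
\begin{equation}\label{eq:total}
\E\max_{\pi\in\Pi}\sum_{i\ge t}\zeta_i(\pi(x_i))\le\frac L\theta+4n\theta\kappa\ell=4n\kappa.
\end{equation}

\emph{One more noise vector.} Fix the records and $g_1,\dots,g_{t-1}$. For $i\ge t$, let $\Delta_i$ be the expected increase of $\max F$ when one more independent noise vector is added to $\zeta_i$. A $\mathrm{Poisson}(1)$ variable $B$ satisfies $\E f(B+1)=\E[Bf(B)]$. Therefore $\Delta_i$ equals the expected sum, over the noise vectors that make up $\zeta_i$, of the decrease of $\max F$ caused by deleting that vector alone.

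Deleting $\boldsymbol\xi$ decreases the maximum by at most $\boldsymbol\xi(\hat\pi(x_i))$. So $\Delta_i\le\E[\zeta_i(\hat\pi(x_i))]$, and \eqref{eq:total} gives $\sum_{i\ge t}\Delta_i\le4n\kappa$. This sum has more than $n$ terms, so exchangeability gives $\E\Delta_t\le4\kappa$.

Let $\tau_t$ be the mean of $\tau$ over the internal randomness of $\textsc{Draw}(t)$. Lemma~\ref{lem:stab} gives $\tau_t\le\Delta_t$. Hence
\[
\E\tau_t\le4\kappa,\qquad \E\|\hat w_t\|_1=1+4\E\tau_t/\kappa\le17.
\]
Every draw has $\|w\|_2\le\|w\|_1\le17/\kappa$, so $\E\|\hat w_t-w_t\|_1\le\sqrt{|\cA|/T}\cdot17/\kappa\le\kappa$. This proves (ii).

\emph{Regret.} Fix the records and all the gains. For $t\le n+1$, let $\Phi_t$ be the expectation of $\max F$ over fresh noise in round $t$. Then $\Phi_1\le4n\kappa$ by \eqref{eq:total}. Since the noise has mean zero, $\Phi_{n+1}\ge\sum_{t\le n}g_t(\pi(x_t))$.

Passing from round $t$ to round $t+1$ adds $g_t$ and removes $\zeta_t$. By Jensen's inequality, removing $\zeta_t$ cannot increase the expected maximum. So Lemma~\ref{lem:stab} gives
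\[
\Phi_{t+1}\le\E_\zeta\max(M+g_t)\le\Phi_t+\ip{q_t}{g_t}+\ip{w_t}{g_t^2}+2\tau_t.
\]
Summing over $t$ and taking expectations proves (i).
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $L=\log N$ and $\kappa_0=L/(Cn\log k)$. Let $\nu$ attain $\omega(\kappa_0)$. Let $P_{e,u}$ be the law of $o_e$ given $u$, and let $\bar P_e$ be its unconditional law. Then $\E_{u\sim\nu_\cA}H^2(P_{e,u},\bar P_e)\le\kappa_0$ for every $e$.

\emph{The instance.} A context consists of a list $u_1,\dots,u_k$ drawn i.i.d.\ from $\nu_\cA$, and of independent uniform indices $j_1,\dots,j_N\in[k]$. Policy $\pi_i$ plays $u_{j_i}$. Under $\cD_i$, the outcome is drawn from $\nu(\cdot\mid u=u_{j_i})$. Every other policy is then worse than $\pi_i$ by exactly $(1-1/k)\adv(\nu)\ge\frac34\omega(\kappa_0)$. Let $\PP_i$ be the law of the interaction under $\cD_i$. For the first bound, it suffices to show that $\frac1N\sum_i\PP_i(\piout=\pi_i)\le\frac12$.

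\emph{Information in one round.} For a given list, put
\[
\hat P_e=\frac1k\sum_jP_{e,u_j},\qquad I_e=\frac1k\sum_j\KL(P_{e,u_j}\|\hat P_e).
\]
For $0\le y\le k$ we have $y\log y-y+1\le9\log k\cdot(\sqrt y-1)^2$. Indeed, for $y\le4$ the left side is at most $(y-1)^2\le9(\sqrt y-1)^2$, and for $y>4$ it is at most $y\log k\le4(\sqrt y-1)^2\log k$. Since $P_{e,u_j}\le k\hat P_e$, it follows that
\[
I_e\le\frac{9\log k}{k}\sum_jH^2(P_{e,u_j},\hat P_e)\le\frac{36\log k}{k}\sum_jH^2(P_{e,u_j},\bar P_e).
\]
The second step uses the triangle inequality and the convexity of $H^2$.

The terms $h_{e,j}$ of the last sum are independent over $j$, lie in $[0,2]$, and have mean at most $\kappa_0$. Thus $\E\exp(h_{e,j}/2)\le\exp(\kappa_0)$, and so $\E\max_e\sum_jh_{e,j}\le2k\kappa_0+2\log|\cE|$. Using $n\log|\cE|\le k$ and $C\log k\le L$, we get
\begin{equation}\label{eq:info}
n\,\E\max_eI_e\le72(n\kappa_0+1)\log k\le144L/C.
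\end{equation}

\emph{Change of measure.} Let $W$ collect the $n$ lists, let $B_i\in[k]^n$ collect the indices of policy $i$, and let $Y=(e_t,o_t)_{t\le n}$. Let $\PP_0$ be the law of the interaction when each $o_t$ is instead drawn from the distribution $\hat P_{t,e_t}$ defined by the $t$-th list. The likelihood ratio of $\PP_i$ to $\PP_0$ is $\Lambda(W,Y,B_i)$, where
\[
\Lambda(W,Y,B)=\prod_{t=1}^n\frac{P_{e_t,u_{t,B(t)}}(o_t)}{\hat P_{t,e_t}(o_t)}.
\]
Under $\PP_0$, the indices influence $Y$ only through the queries. The $B_i$ are independent given $W$, so
\[
\sum_iI(B_i;Y\mid W)\le I(B_1,\dots,B_N;Y\mid W)\le n\log|\cE|\le k.
\]
Let $B'$ be uniform on $[k]^n$ and independent of everything else. By Pinsker's and Jensen's inequalities, the total variation distance under $\PP_0$ between $(W,Y,B_i)$ and $(W,Y,B')$ is at most $\sqrt{k/N}$ on average over $i$.

Write $\Lambda_i=\Lambda(W,Y,B_i)$, $\Lambda'=\Lambda(W,Y,B')$ and $\beta=N^{1/4}$. Let $\mathbb Q$ be the probability measure with density $\Lambda'$ with respect to $\PP_0$. Applying the total variation bound to the function $\Lambda\ind{\Lambda\le\beta}$, which lies in $[0,\beta]$, gives
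\[
\frac1N\sum_i\PP_i(\Lambda_i>\beta)\le\mathbb Q(\Lambda'>\beta)+\beta\sqrt{k/N}.
\]
Given $(W,Y)$, the factors of $\Lambda'$ are independent with mean one under $\PP_0$. Hence $\E_{\mathbb Q}\log\Lambda'=\sum_t\E_0[I_{e_t}]$, with $I_{e_t}$ computed from the $t$-th list. This is at most $144L/C$ by \eqref{eq:info}. The negative part of $\log\Lambda'$ has $\mathbb Q$-expectation at most $1$, because $y\log(1/y)\le1$. By Markov's inequality,
\[
\mathbb Q(\Lambda'>\beta)\le576/C+4/L.
\]
Finally, $\PP_i(\piout=\pi_i,\ \Lambda_i\le\beta)\le\beta\,\PP_0(\piout=\pi_i)$. Altogether,
\[
\frac1N\sum_i\PP_i(\piout=\pi_i)\le N^{-3/4}+\sqrt k\,N^{-1/4}+\frac{576}{C}+\frac4L.
\]
Since $N\ge k^C$, this is at most $\frac12$ for a large enough constant $C$.

\emph{The square-root term.} Let $\cX=\{a_+,a_-\}^N$, let $\pi_i(x)=x_i$, and let the outcome always be $z_0$, so that the feedback is uninformative. Under $\cD_i$ the coordinates of $x$ are independent and uniform, except that $x_i=a_+$ with probability $\frac12+\theta$, where $\theta=\frac14\sqrt{L/n}$. Every other policy is worse than $\pi_i$ by $\theta$. The KL divergence of the $n$ contexts from the uniform law is at most $4n\theta^2=L/4$. By Fano's inequality, the average probability of returning $\pi_i$ is at most $\frac14+\frac{\log2}{L}\le\frac12$. The error is therefore at least $\theta/2$ for some $i$.
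\end{proof}

\subsection{Bounds on the Modulus}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Fix $\nu$ with $\iota(\nu)\le\kappa$, and draw a random query $e$ independently of $(u,u',z)$. Let $f(u)$ be a function of $u$, the observation, and the randomness used to choose $e$. Write $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$ for the two laws in the definition of $\iota$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:var}
\E f(u)-\E f(u')\le2\sqrt{\kappa\,\E f(u')^2}+\kappa\sup f_+ .
\end{equation}
We apply this to both $f$ and $-f$. In (a)--(c), let $q_y=\PP(y\in u)$. There the rewards have range $s_0$, so the term $\sqrt\kappa$ in the theorems becomes $s_0\sqrt\kappa\le\sqrt{ss_0\kappa}$.

(a), (b). Draw $e$ from an equal mixture of $\nu_\cA$ and the distribution in the statement. Coordinate $y$ is revealed with probability $p_y\ge(q_y+1/\gamma)/2$. Let $f(u)=\sum_{y\in u\cap\Gamma(e)}z_y/p_y$. This is unbiased for $\ip uz$ and lies in $[0,2s_0\gamma]$. By Cauchy--Schwarz,
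\[
\E f(u')^2\le s_0\sum_y\frac{q_y\,\E z_y}{p_y}\le2ss_0.
\]
Hence $\bar\omega(\kappa)\le2\sqrt{2ss_0\kappa}+2s_0\gamma\kappa$. For losses, $\omega$ is bounded using $-f\le0$, so the second term disappears.

(c). Draw $y$ with probability $p_y=(q_y/m+1/K)/2$, and complete it to $e$ with $m-1$ other uniformly chosen elements. With $\alpha=\frac{K-m}{K-1}\ge\frac12$,
\[
\E[\ip ez\mid y,z]=\alpha z_y+(1-\alpha)\|z\|_1.
\]
These conditional means sum over $y$ to $m\|z\|_1$. Let $f(u)=\ind{y\in u}\ip ez/(\alpha p_y)$, which lies in $[0,4s_0K]$. Given $(u,z)$, its mean is $\ip uz$ plus a function of $z$ alone. So $\E f(u)-\E f(u')=\adv(\nu)$. Since $q_y/p_y\le2m$, we have $\E f(u')^2\le8ss_0m^2$. Hence $\bar\omega(\kappa)\le2m\sqrt{8ss_0\kappa}+4s_0K\kappa$.

(d). Identify each node with the set of leaves below it, and call it heavy if its $\nu_\cA$-mass exceeds $\sqrt\kappa$. The heavy leaves, together with the non-heavy children of heavy nodes, partition the leaves into cells.

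Draw $e\sim\nu_\cA$. Whenever $e$ lies below the parent of a cell $v$, the observation determines whether $z\in v$. This happens with probability $p_v\ge\max\{\nu_\cA(v),\sqrt\kappa\}$. For a family $\mathcal V$ of cells, let
\[
f(u)=\sum_{v\in\mathcal V}\ind{u\in v,\ z\in v,\ e\text{ lies below the parent of }v}/p_v.
\]
Then $0\le f\le1/\sqrt\kappa$ and $\E f(u')^2\le1$. By \eqref{eq:var}, the probabilities that $u$ and that $u'$ share a cell of $\mathcal V$ with $z$ differ by at most $3\sqrt\kappa$. Also, $u'$ shares a non-heavy cell with $z$ with probability at most $\sqrt\kappa$.

Taking $\mathcal V$ to be all cells gives $\adv(\nu)\le4\sqrt\kappa$. Taking $\mathcal V$ to be the heavy leaves gives $\adv(\nu)\ge-4\sqrt\kappa$. Hence $\bar\omega(\kappa)\le4\sqrt\kappa$.

The stated sample sizes follow from Theorems~\ref{thm:main} and~\ref{thm:stream} by solving \eqref{eq:kappa} for $n$.
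\end{proof}

\section{Streaming Setting}\label{app:stream}

We prove Theorem~\ref{thm:stream}. The algorithm learns randomized lists
\[
\cA=Y_1(x)\supseteq Y_2(x)\supseteq\dots\supseteq Y_{J+1}(x)=\emptyset,
\]
such that exploration designed for $Y_j(x)$ is accurate on $Y_j(x)\setminus Y_{j+1}(x)$. Each list is obtained by running the method of Lemma~\ref{lem:ftpl} on data that has already been collected. Fix an optimal policy $\pi^\star$ and an action $a_0$, and let $\tilde r(u,z)=r(u,z)-r(a_0,z)$.

\paragraph{Probing a list.}
Given a nonempty $Y\subseteq\cA$, let $q$ be the equal mixture of the uniform distribution on $Y$ and the point mass at $a_0$. Since $\eps\ge\bar\omega(\kappa)+\sqrt\kappa$, Lemma~\ref{lem:exo} applies to both $r$ and $1-r$. Mark the resulting objects with superscripts $+$ and $-$ respectively.

To \emph{probe} $Y$, choose a uniform sign $\sigma$, query $e\sim p^\sigma$, and set
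\[
G(u)=g^\sigma(u)-g^\sigma(a_0),\qquad X=-\tfrac12\ind{\sigma=-}\,G,\qquad D=\tfrac18(2G+G^2).
\]
Both $X$ and $D$ take values in $[-\frac12,\frac12]^\cA$. Probing an empty list returns $X=D=0$.

Let $\beta^\pm=b^\pm(u,z)-b^\pm(a_0,z)$. Then $\E_z[G(u)\mid\sigma=\pm]=\pm\tilde r(u,z)/\lambda+\beta^\pm$. Since $V^\pm(a_0,z)\le2\kappa$, we have $\beta^\pm\ge-2\kappa$. Thus $\E_zX(u)=\tilde r(u,z)/(4\lambda)-\beta^-/4$ and $\beta^-\le2\E_zG(u)+2\kappa$. Together with $X^2\le G^2/4$, this gives
\begin{equation}\label{eq:probe}
\E_zX(u)\le\frac{\tilde r(u,z)}{4\lambda}+\frac\kappa2,\qquad
\E_z\big[X(u)-X(u)^2\big]\ge\frac{\tilde r(u,z)}{4\lambda}-2\E_zD(u)-\frac\kappa2.
\end{equation}

Put $U(u)=\frac12(V^+(u,z)+V^-(u,z))+2\kappa$. Then $\E_zG\le U$ and $\E_zG^2\le2U$. Since $D^2\le G^2/4$,
\begin{equation}\label{eq:U}
(\E_zD)_++\E_zD^2\le U\le3,\qquad\frac1{|Y|}\sum_{u\in Y}U(u)\le4\kappa.
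\end{equation}

\paragraph{Halving the list.}
In stage $j\in[J]$, take $2n$ fresh examples. For each one, draw $S_i=Y_j(x_i)$, probe it, and store $x_i$, $S_i$ and $D_i$. Given the earlier stages, the records $\rho_i=(x_i,z_i,S_i,D_i)$ are i.i.d. Consider the process of Lemma~\ref{lem:ftpl} with
\[
S'_t=\{u\in S_t:\hat w_t(u)>2\|\hat w_t\|_1/|S_t|\},\qquad g_t(u)=D_t(u)\,\ind{u\in S_t\setminus S'_t}.
\]
If $S_t$ is nonempty, then $|S'_t|<|S_t|/2$.

Given $(x_t,z_t,S_t)$, the vector $D_t$ is independent of $(q_t,w_t,\hat w_t)$. So \eqref{eq:U} and Lemma~\ref{lem:ftpl}(ii) give
\[
\E\big[\ip{q_t}{g_t}+\ip{w_t}{g_t^2}\big]\le\E\sum_{u\in S_t\setminus S_t'}w_t(u)U(u)
\le8\kappa\,\E\|\hat w_t\|_1+3\,\E\|\hat w_t-w_t\|_1\le139\kappa.
\]
By Lemma~\ref{lem:ftpl}(i), it follows that $\frac1n\sum_t\E[g_t(\pi^\star(x_t))]\le151\kappa$.

To compute $Y_{j+1}(x)$ at a new context $x$, first draw $Y_j(x)$ and a uniform $t\in[n]$. Substitute $(x,Y_j(x))$ for the stored pair $(x_t,S_t)$, run the process from the start with fresh randomness, and return $S'_t$. This uses only $D_1,\dots,D_{t-1}$, so it requires no feedback at $x$.

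A fresh example, together with its list and a probe of that list, has the same law as the record it replaces. Therefore, averaging also over the stored data,
\begin{equation}\label{eq:stage}
\E\big[D(\pi^\star(x))\,\ind{\pi^\star(x)\in Y_j(x)\setminus Y_{j+1}(x)}\big]\le151\kappa,
\end{equation}
where $D$ comes from probing $Y_j(x)$. Each stage shrinks a nonempty list by more than half, so $Y_{J+1}(x)=\emptyset$.

\paragraph{Selecting a policy.}
Take $nJ$ more examples. For each one, draw the whole chain of lists and a uniform $j\in[J]$, probe $Y_j(x_i)$, and set
\[
c_i(u)=\big(X(u)-X(u)^2\big)\,\ind{u\in Y_j(x_i)\setminus Y_{j+1}(x_i)}.
\]
Use the oracle to return a policy $\piout$ that maximizes $\sum_ic_i(\pi(x_i))$.

Write $\tilde r_\cD(\pi)=\E[\tilde r(\pi(x),z)]$. Every action lies in exactly one of the $J$ differences of the chain, and $\exp(y-y^2)\le1+y$ for $y\ge-\frac12$. So by \eqref{eq:probe}, conditionally on the stored data,
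\[
\E\exp\big(c_i(\pi(x_i))\big)\le1+\frac1J\Big(\frac{\tilde r_\cD(\pi)}{4\lambda}+\frac\kappa2\Big)\qquad\text{for every }\pi\in\Pi.
\]
Bounding a maximum by the logarithm of a sum of exponentials, we get
\[
\E\max_{\pi\in\Pi}\Big[\sum_ic_i(\pi(x_i))-n\Big(\frac{\tilde r_\cD(\pi)}{4\lambda}+\frac\kappa2\Big)\Big]\le L\le n\kappa.
\]
On the other hand, \eqref{eq:probe} and \eqref{eq:stage} give
\[
\E\sum_ic_i(\piout(x_i))\ge\E\sum_ic_i(\pi^\star(x_i))\ge n\Big(\frac{\tilde r_\cD(\pi^\star)}{4\lambda}-\frac\kappa2-302J\kappa\Big).
\]
Combining the last two displays,
\[
r_\cD(\pi^\star)-\E[r_\cD(\piout)]\le4\lambda\kappa\,(2+302J)=O(J\eps).
\]
The algorithm uses $3nJ$ examples. Each of them requires at most $J$ runs of the process of Lemma~\ref{lem:ftpl}, so the algorithm is oracle-efficient. This proves Theorem~\ref{thm:stream}. \qed

\end{document}
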